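# The Price of Confounder Selection in Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the average treatment effect (ATE) with $p$ candidate controls when sparse models for the propensity score and the outcome may both be wrong. We use only the structure that applied researchers check informally: some unknown set of $s$ controls is *stable*, meaning that adjusting for it, together with any further controls, gives nearly the correct effect. We determine the cost of not knowing this set. For covariates with $q$ levels and an arbitrary joint law, the optimal error in excess of the instability of the best set has exact order
$$
\frac1{\sqrt n}\left(1+s\sqrt{\frac{\log p}{\log_q n}}\right).
$$
For fixed $s\ge2$ and $q$, and stability to within $n^{-1/2}$, root-$n$ estimation is possible if and only if $p$ is at most polynomial in $n$. The rate is attained, without knowledge of $s$, by a min–max of augmented inverse propensity weighted (AIPW) estimators that share a common set of anchor covariates. The method accepts arbitrary learners and continuous covariates. With factor-augmented neural networks it is semiparametrically efficient when the sparse models are correct.

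## 1 Introduction

To estimate an ATE from observational data, one must decide which covariates to adjust for. Let $y$ be the outcome, $T\in\{0,1\}$ the treatment, and $\boldsymbol x\in\mathbb R^p$ the covariates. High-dimensional methods usually make this decision by prediction. They assume that the propensity score $\pi^*$ or the outcome functions $\mu_0^*,\mu_1^*$ depend on few variables, and they search for those variables.

Fan, Jana, Kulkarni and Yin (2025) carry out this program nonparametrically. In their factor-augmented sparse throughput (FAST) model, $\boldsymbol x=\boldsymbol B\boldsymbol f+\boldsymbol u$, and all three functions depend on the factors $\boldsymbol f$ and a bounded number of coordinates of $\boldsymbol u$. Their estimator FIDDLE is efficient for $p<n^{100}$, provided $p$ is large enough to recover the factors. They ask how far double deep learning survives misspecification, but their theory requires every nuisance function to be sparse and learnable.

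Applied work often follows another principle. One adds controls until the estimated effect stops moving (Greenland, 1989; Altonji, Elder and Taber, 2005; Oster, 2019). This principle concerns the effect alone, and it makes sense even when neither nuisance function can be learned. Write $\theta(D)$ for the population effect adjusted for the coordinates $D\subseteq[p]$, and $\mu$ for the ATE. We measure the instability of the best set of size $s$ by
$$
b_s=\min_{|S|\le s}\ \max_{D\supseteq S}|\theta(D)-\mu|. \tag{1}
$$
An oracle who knows the minimizing set, and can fit regressions on it, has error at most $b_s+O(n^{-1/2})$. This leads to our question.

*How much accuracy must be lost, compared with this oracle, when the set is unknown and both sparse nuisance models may be wrong?*

The theory of correctly specified sparse models suggests no loss in rate. A union bound over sets suggests a loss of $\sqrt{s\log p/n}$. We show that the answer is $s\sqrt{\log p/(nk)}$, where $k$ is the number of covariates that can be adjusted for jointly. For covariates with $q$ levels, $k\asymp\log_q n$.

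### 1.1 Our contributions

**Methodological contribution.** We introduce SADDLE, the **S**tability **A**nchored **D**ouble **D**eep **L**earning **E**stimator. It has three steps.

- **The learning step.** Fit response and propensity functions on each set of at most $k$ covariates.
- **The anchoring step.** Select one set $K$ by prediction loss, with a penalty of order $1/k$ per variable.
- **The ATE estimation step.** Take a penalized min–max, over pairs of sets $A,A'$, of the AIPW estimates that adjust for $K\cup A\cup A'$.

The anchor $K$ need not contain any confounder. Its purpose is to make the candidate estimates highly correlated, so that comparing many of them costs little.

**Contributions to theory.**

- **An oracle inequality.** Theorem 1 bounds the error by the instability of any small set, with leading constant one, plus $O(\sqrt{\log p/(nk)})$ for each member of that set. It assumes no independence among covariates, no causal graph and no minimal signal strength.
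- **A matching lower bound.** Theorems 2 and 3 show that the dependence on $n,p,s$ and $q$ is optimal. Polynomial growth of $p$, a technical condition in the theory of FIDDLE, is here the exact boundary for root-$n$ estimation.
- **No loss under correct specification.** In the FAST model, SADDLE has the efficient influence function (Proposition 1).
- **The need for stability.** If the maximum over $D$ is dropped from (1), uniform consistency is impossible (Proposition 2).

The main technical work is the lower bound. We show that beyond about $6\log_q n$ controls, any small curve $|D|\mapsto\theta(D)$ can be planted without detectably changing the data, simultaneously for every $D$. We then construct hard-to-locate covariates whose effect on $\theta(D)$ fades at the pace at which the planted curve rises.

### 1.2 Related works

Belloni, Chernozhukov and Hansen (2014) and Farrell (2015) obtain inference after selection when both nuisance models are sparse. Athey, Imbens and Wager (2018), Bradic, Wager and Zhu (2019) and Wang and Shah (2024) need sparsity of only one. Gu, Yin, Cai and Fan (2026) and Gu (2026) give optimal rates for black-box learners. Their bounds vanish only if at least one nuisance function is approximated well, which (1) does not require.

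Loh and Vansteelandt (2021) select confounders by the stability of the estimate along a nested sequence of sets. For discrete covariates, Zeng et al. (2024) and Tan and Syrgkanis (2026) study minimax rates with a given adjustment set. Choo et al. (2024) search for smaller sets by conditional independence tests, with sample size bounds exponential in the total number of covariates. We know of no earlier minimax theory for (1).

Several ingredients are borrowed. The anchor uses the energy increment principle behind regularity and pinning lemmas (Frieze and Kannan, 1999; Raghavendra and Tan, 2012). Comparing two candidates through their union follows Goldenshluger and Lepski (2011), and optimality of a remainder term is understood as in Tsybakov (2003). The lower bound builds on the undetectable confounding of Robins and Ritov (1997) and on sparse mixture arguments (Ingster and Suslina, 2003).

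### 1.3 Organization of the manuscript

Section 2 collects definitions, Section 3 describes the estimator, and Section 4 states the results. The appendices contain the proofs.

## 2 Preparation

Let $\boldsymbol z$ denote features that are always adjusted for. They may be absent. In a factor model they are the diversified projections $\boldsymbol z=p^{-1}\boldsymbol W^\top\boldsymbol x$ of Fan and Liao (2022). We write $\|\cdot\|_2$ for the population $L_2$ norm. Positive constants $c,C$ may change from line to line.

**Definition 1 (Adjusted effect and instability).** For $D\subseteq[p]$ and $t\in\{0,1\}$, let
$$
\pi_D=\mathbb E[T\mid \boldsymbol z,\boldsymbol x_D],\qquad 
\mu_{t,D}=\mathbb E[y\mid T=t,\boldsymbol z,\boldsymbol x_D],\qquad
\theta(D)=\mathbb E[\mu_{1,D}-\mu_{0,D}].
$$
The instability of $S$ is $b(S)=\max_{D\supseteq S}|\theta(D)-\mu|$, and $b_s=\min_{|S|\le s}b(S)$.

**Definition 2 (AIPW score).** For functions $\pi,m_0,m_1$, let
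$$
\psi(\pi,m_0,m_1)=m_1-m_0+\frac{T(y-m_1)}{\pi}-\frac{(1-T)(y-m_0)}{1-\pi}.
$$

The next definition and lemma are needed only for neural network learners.

**Definition 3 (Hierarchical compositions).** Fix a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$. The class $\mathcal H$ consists of compositions, of a fixed depth and on a fixed cube, of $d'$-variate functions with $\beta$-Hölder norm at most a fixed constant, where $(\beta,d')\in\mathcal P$. Its hardness parameter is $\gamma^*=\min_{\mathcal P}\beta/d'$. Members of $\mathcal H$ are uniformly Lipschitz.

**Lemma 1 (Fan and Gu, 2024, Theorem 4).** There is a constant $C$, depending only on $\mathcal H$, with the following property. For every $g\in\mathcal H$ and integer $N\ge2$, some ReLU network with depth at most $C$, width at most $CN$ and weights bounded by $CN^C$ approximates $g$ uniformly to within $CN^{-2\gamma^*}$.

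## 3 Methodology: SADDLE

The inputs are an integer $k\ge4$, an integer $0\le s_0\le k/4$, and an overlap bound $\alpha\in(0,1/2)$. The default is $s_0=0$; a positive value is used only in Proposition 1. Split the data into three equal folds, discarding at most two observations.

### 3.1 Response and propensity estimation

On the first fold, for each $|D|\le k$, fit functions $\hat\pi_D,\hat\mu_{0,D},\hat\mu_{1,D}$ of $(\boldsymbol z,\boldsymbol x_D)$. Any learner may be used. Restrict $\hat\pi_D$ to $[\alpha,1-\alpha]$ and $\hat\mu_{t,D}$ to $[-1,1]$. Put $\hat\psi_D=\psi(\hat\pi_D,\hat\mu_{0,D},\hat\mu_{1,D})$.

### 3.2 Selecting the anchor

Let $\hat{\mathcal L}(D)$ be the second-fold average of $(T-\hat\pi_D)^2+(y-\hat\mu_{T,D})^2$. Choose
$$
K\in\operatorname*{argmin}_{|D|\le k}\left\{\hat{\mathcal L}(D)+\frac{10|D|}{k}\right\}. \tag{2}
$$
When $k\asymp\log n$, this penalty is much heavier than the penalty of order $\log(np)/n$ used in FIDDLE.

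### 3.3 ATE estimation

Let $\hat\theta(D)$ be the third-fold average of $\hat\psi_D$. For a sufficiently large constant $C_0$ depending only on $\alpha$, set
$$
\tau=C_0\sqrt{\frac{\log p}{nk}},\qquad \operatorname{pen}(A)=\tau\max\{|A|,s_0\}.
$$
Compute
$$
\min_{|A|\le k/4}\ \max_{|A'|\le k/4}
\left\{\hat\theta(K\cup A\cup A')+\operatorname{pen}(A)-\operatorname{pen}(A')\right\}, \tag{3}
$$
and truncate it to $[-3,3]$. The estimator $\hat\mu$ is the average of this quantity over the three cyclic rotations of the folds.

## 4 Theory

### 4.1 Model

We observe $n$ independent copies of $(y,T,\boldsymbol z,\boldsymbol x)$, where $y=y(T)$ and $p\ge2$. The target is $\mu=\mathbb E[y(1)-y(0)]$.

### 4.2 Assumptions

**Assumption 1 (Boundedness).** $|y(0)|\le1$ and $|y(1)|\le1$.

**Assumption 2 (Overlap).** $\alpha\le\mathbb P[T=1\mid\boldsymbol z,\boldsymbol x]\le1-\alpha$.

**Remark 1 (Discussion of the assumptions).** Everything else enters through $b(S)$ and the accuracy of the learners. Under unconfoundedness given $(\boldsymbol z,\boldsymbol x)$,
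$$
\theta(D)-\mu=\mathbb E\left[
\frac{\operatorname{Cov}(\pi^*,\mu_1^*\mid\boldsymbol z,\boldsymbol x_D)}{\pi_D}
+\frac{\operatorname{Cov}(\pi^*,\mu_0^*\mid\boldsymbol z,\boldsymbol x_D)}{1-\pi_D}\right].
$$
Put $e_S(g)=\|g-\mathbb E[g\mid\boldsymbol z,\boldsymbol x_S]\|_2$. The Cauchy–Schwarz inequality gives
$$
b(S)\le\alpha^{-1}e_S(\pi^*)\{e_S(\mu_0^*)+e_S(\mu_1^*)\}.
$$
Thus exact or approximate sparsity of either nuisance model implies stability. The converse fails, because the covariances can vanish or cancel while all three approximation errors are large.

### 4.3 Main results

Define the learning error on supersets of $S$ by
$$
\delta^2(S)=\max_{D\supseteq S,\ |D|\le k}
\Big\{\|\hat\pi_D-\pi_D\|_2^2+\sum_{t=0,1}\|\hat\mu_{t,D}-\mu_{t,D}\|_2^2\Big\}.
$$
It concerns regressions on at most $k$ covariates, and not the true nuisance functions.

**Theorem 1 (Oracle inequality).** Suppose that Assumptions 1 and 2 hold and $k^3\log(np)\le n$. For every $S$ with $|S|\le k/4$,
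$$
\mathbb E|\hat\mu-\mu|\le b(S)+2\tau\max\{|S|,s_0\}+C\,\mathbb E\delta^2(S)+\frac C{\sqrt n},
$$
where $C$ depends only on $\alpha$.

**Corollary 1 (Logarithmically many controls).** Let Assumptions 1 and 2 hold, with $\log p\le n^{1/3}$, $s_0=0$, $|S|\le k/4$ and $n$ large. Least squares learners give
$$
\mathbb E|\hat\mu-\mu|\le b(S)+\frac C{\sqrt n}\left(1+|S|\sqrt{\frac{\log p}{k}}\right)
$$
in each of the following settings.

(a) *Categorical covariates.* There is no $\boldsymbol z$, each $x_j$ has at most $q$ levels, $\log_q n\ge12$, and $k=\lfloor\frac13\log_q n\rfloor$. Here $C$ depends only on $\alpha$.

(b) *Deep learning with categorical controls.* Each $x_j$ has at most a fixed number of levels. At every value of $\boldsymbol x_D$, the functions $\pi_D,\mu_{0,D},\mu_{1,D}$ of $\boldsymbol z$ lie in $\mathcal H$, with $\gamma^*>1/2$.

(c) *Continuous covariates.* All features lie in $[-1,1]$ and $\boldsymbol z$ has fixed dimension. The functions $\pi_D,\mu_{0,D},\mu_{1,D}$ extend holomorphically to the polydisc of a fixed radius $\varrho>1$, where they are bounded by $C^{1+|D|}$.

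In (b) and (c), $k=\lfloor c\log n\rfloor$ for a small constant $c$, and the conditions are needed only for $D\supseteq S$ with $|D|\le k$.

We now turn to optimality. Let $\mathcal M$ be the set of all laws with no $\boldsymbol z$ and with $\boldsymbol x\in\{0,\dots,q-1\}^p$ that satisfy Assumptions 1 and 2 with $\alpha=1/4$ and are unconfounded given $\boldsymbol x$. In this class $\mu=\theta([p])$. We work in the range
$$
q\ge2,\qquad 2\le s\le\tfrac1{16}\log_q n,\qquad s^3\le p\le\exp(n^{1/3}), \tag{4}
$$
and write
$$
\Lambda=s\sqrt{\frac{\log p}{\log_q n}}.
$$

**Theorem 2 (Lower bound).** There are absolute constants $c,n_0>0$ such that the following holds under (4) for $n\ge n_0$. For every $\varepsilon\in[n^{-1/4},1/2]$ there is a number $\Delta$ with
$$
\frac{c\Lambda}{\sqrt{n\log(1/\varepsilon)}}\le\Delta\le\frac\Lambda{\sqrt n}
$$
such that every estimator $\tilde\mu$ satisfies
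$$
\sup_{P\in\mathcal M:\ b_s\le\varepsilon\Delta}P\big[|\tilde\mu-\mu|\ge\Delta\big]\ge\frac13 .
$$

**Theorem 3 (The price of confounder selection).** Assume (4) and let $n$ be large.

(i) For every fixed $\kappa\ge1$, with constants depending only on $\kappa$,
$$
\inf_{\tilde\mu}\sup_{P\in\mathcal M}\big\{\mathbb E|\tilde\mu-\mu|-\kappa b_s\big\}\asymp\frac{1+\Lambda}{\sqrt n}.
$$

(ii) With absolute constants,
$$
\frac{c(1+\Lambda)}{\sqrt{n\log(2+\Lambda)}}
\le\inf_{\tilde\mu}\ \sup_{P\in\mathcal M:\ b_s\le n^{-1/2}}\mathbb E|\tilde\mu-\mu|
\le\frac{C(1+\Lambda)}{\sqrt n}.
$$
Hence root-$n$ estimation over this class is possible if and only if $s^2\log p=O(\log_q n)$.

SADDLE attains both upper bounds without knowing $s$ or $b_s$.

Appending constant covariates shows that the minimax risk is nondecreasing in $p$. For fixed $s\ge2$ and $q$, the condition $p\le n^{O(1)}$ is therefore necessary and sufficient without the restriction on $p$ in (4).

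The next result shows that this robustness costs nothing when the FAST model is correct.

**Proposition 1 (Efficiency in the FAST model).** Let Assumption 1 hold and let $\boldsymbol x=\boldsymbol B\boldsymbol f+\boldsymbol u$ with a fixed number $r$ of factors. Assume the following.

- The entries of $\boldsymbol B,\boldsymbol f,\boldsymbol u$ are uniformly bounded, and $\sum_{j,l}|\mathbb E u_ju_l|\le Cp$.
- $\boldsymbol z=p^{-1}\boldsymbol W^\top\boldsymbol x$, where $\boldsymbol W$ is independent of the data and has bounded entries and a fixed number $\bar r\ge r$ of columns. The smallest singular value of $\boldsymbol H=p^{-1}\boldsymbol W^\top\boldsymbol B$ is at least $c$.
- Treatment is unconfounded given $(\boldsymbol f,\boldsymbol u)$. The functions $\pi^*\in[\alpha,1-\alpha]$, $\mu_0^*$ and $\mu_1^*$ depend only on $(\boldsymbol f,\boldsymbol u_S)$ and lie in $\mathcal H$, with $\gamma^*>1/2$ and $|S|\le s_0$ for a fixed $s_0$.
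- $k\le\log n$ and $\log p\le n^{1/3}$, and either $r=0$ or $p/\sqrt n\to\infty$.

Then SADDLE with ReLU network learners satisfies
$$
\hat\mu=\frac1n\sum_{i=1}^n\psi_i(\pi^*,\mu_0^*,\mu_1^*)+o_P(n^{-1/2}).
$$
It thus has the same limiting law as FIDDLE, with the variance bound of Hahn (1998).

Finally, a small valid adjustment set is not enough without stability.

**Proposition 2 (Stability cannot be dropped).** Let $q=2$ and $p\ge6\log_2n+5$. For every estimator there is a law in $\mathcal M$, having $\theta(S)=\mu$ for some $|S|\le1$, under which the error is at least $3/35$ with probability at least $1/2-1/n$.

**Remark 2 (Discussion of the results).** The price is linear in $s$. It agrees with the union bound $\sqrt{s\log p/n}$ only when $s\asymp\log_q n$, that is, when the sample leaves no room for an anchor much larger than $S$. The upper bound uses stability only on sets of size at most $k$. The laws in the lower bound are stable on all supersets, up to and including $[p]$.

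There are three limitations. Part (i) of Theorem 3 and the threshold in part (ii) are sharp, but the two bounds in part (ii) differ by $\sqrt{\log(2+\Lambda)}$. Theorem 2 permits instability much smaller than the estimation error, but it does not determine the rate under exact stability $b_s=0$. Lastly, (2) and (3) are exhaustive searches, and we make no claim of computational efficiency.

## Appendix A: Proof of Theorem 1

By the triangle inequality it suffices to treat one rotation. Condition on the first fold. Let $\mathcal L(D)$ be the expectation of $\hat{\mathcal L}(D)$, and let $\mathbb E_n$ denote the third-fold average.

**Step 1: The anchor makes the scores close.** The loss lies in $[0,5]$, so comparison with $D=\emptyset$ in (2) gives $|K|\le k/2$. There are at most $(p+1)^k$ candidate sets. By Hoeffding's inequality, with probability at least $1-1/n$,
$$
\max_{|D|\le k}|\hat{\mathcal L}(D)-\mathcal L(D)|\le C\sqrt{k\log(np)/n}\le C/k.
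$$
Condition on a second fold for which this holds.

Take $D\supseteq K\cup S$ with $|D|\le k$ and $j=|D\setminus K|\ge1$. By (2), $\mathcal L(K)-\mathcal L(D)\le Cj/k$. Let $\mathcal L^*(D)$ be the expected loss of the true regressions $\pi_D,\mu_{t,D}$. The fits on $K$ and on $D$ are both functions of $(\boldsymbol z,\boldsymbol x_D)$. Orthogonality of conditional expectations therefore gives $\mathcal L(D)-\mathcal L^*(D)\le\delta^2(S)$ and
$$
\|\hat\pi_K-\pi_D\|_2^2+\alpha\sum_t\|\hat\mu_{t,K}-\mu_{t,D}\|_2^2
\le\mathcal L(K)-\mathcal L^*(D)\le Cj/k+\delta^2(S).
$$
No accuracy of the fits on $K$ was used. The score is bounded and Lipschitz in its three arguments on their permitted ranges, so
$$
\|\hat\psi_D-\hat\psi_K\|_2^2\le C\{j/k+\delta^2(S)\}. \tag{5}
$$

**Step 2: Simultaneous deviations.** Fix $0<\xi\le n$. For each $j\ge1$ there are at most $p^j$ such sets $D$. Apply Bernstein's inequality to each at level $\xi+2j\log p$. With probability at least $1-2e^{-\xi}$, all of them satisfy
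$$
\begin{aligned}
|(\mathbb E_n-\mathbb E)(\hat\psi_D-\hat\psi_K)|
&\le C\sqrt{\Big(\frac jk+\delta^2(S)\Big)\frac{j\log p+\xi}{n}}+C\,\frac{j\log p+\xi}{n}\\
&\le\tau j+C\delta^2(S)+C\sqrt{\xi/n}.
\end{aligned}
$$
The second line uses $j\le k$, $k\log p\le n$ and the choice of $C_0$. The final bound is trivial for $j=0$. Hoeffding's inequality also gives $|(\mathbb E_n-\mathbb E)\hat\psi_K|\le C\sqrt{\xi/n}$ with probability at least $1-2e^{-\xi}$.

Direct calculation gives
$$
\mathbb E\hat\psi_D-\theta(D)=\mathbb E\left[(\pi_D-\hat\pi_D)\left\{\frac{\mu_{1,D}-\hat\mu_{1,D}}{\hat\pi_D}+\frac{\mu_{0,D}-\hat\mu_{0,D}}{1-\hat\pi_D}\right\}\right], \tag{6}
$$
which is at most $C\delta^2(S)$ in absolute value. Put $\eta=b(S)+C\delta^2(S)+C\sqrt{\xi/n}$. With probability at least $1-4e^{-\xi}$,
$$
|\hat\theta(D)-\mu|\le\eta+\tau|D\setminus K|\qquad\text{for all }D\supseteq K\cup S,\ |D|\le k. \tag{7}
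$$

**Step 3: The min–max.** If either $A$ or $A'$ equals $S$, then (7) yields
$$
|\hat\theta(K\cup A\cup A')-\mu|\le\eta+\operatorname{pen}(A)+\operatorname{pen}(A').
$$
Choosing $A=S$ shows that (3) is at most $\mu+\eta+2\operatorname{pen}(S)$. Answering every $A$ with $A'=S$ shows that it is at least $\mu-\eta-2\operatorname{pen}(S)$.

Truncation does not increase the error and bounds it by $5$. The error bound thus also holds for $\xi>n$, and the event excluded in Step 1 contributes at most $5/n$. Integrating over $\xi$ and averaging over the first fold proves the theorem. ∎

## Appendix B: Proofs of Theorems 2 and 3

Any law of $(y,T,\boldsymbol x)$ with overlap extends to an unconfounded model, by drawing $y(t)$ from the law of $y$ given $(T=t,\boldsymbol x)$, independently of $T$ given $\boldsymbol x$. It therefore suffices to construct observed laws.

Constants in this appendix are absolute, and $n$ is large. Write
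$$
\tilde T=2T-1,\qquad \beta_m=q^{-m},\qquad h=\lceil3\log_q n\rceil,
$$
so that $\beta_h\le n^{-3}$. The coordinate $x_1$ will indicate one of two strata. Lemmas 3 and 4 construct the laws within the strata, on the coordinates $2,\dots,p$.

### B.1 Planting an undetectable curve

Call a sequence $G(0),G(1),\dots$ a *$(\Gamma,m_1)$-profile* if $m_1>2h$ is an integer, $|G|\le\Gamma$, $G(m)=0$ for $m\le2h$, and $G(m)=G(m_1)$ for $m\ge m_1$.

**Lemma 2 (Interpolation).** For every $(\Gamma,m_1)$-profile there are at most $Cm_1$ pairs $(v_i,\nu_i)$, with $\beta_{m_1+h}\le v_i\le\frac32\beta_h$ and $\sum_i|\nu_i|\le Cm_1^2\Gamma$, such that
$$
\Big|\sum_i\nu_i\frac{v_i}{v_i+\beta_m}-G(m)\Big|\le Cm_1\Gamma n^{-3}\qquad\text{for all }m\ge0.
$$

*Proof.* Let $\mathcal I=\{h,\dots,m_1+h\}$. For $l\in\mathcal I$ define
$$
r_l(B)=\frac{5B\beta_l}{(B+\beta_l)(B+\frac32\beta_l)}
\prod_{m\in\mathcal I\setminus\{l\}}\frac{B-\beta_m}{B+\beta_m}\cdot\frac{\beta_l+\beta_m}{\beta_l-\beta_m}.
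$$
Then $r_l(\beta_m)=\mathbf 1\{m=l\}$ for $m\in\mathcal I$. If $v$ is $\beta_i$ or $\frac32\beta_i$, geometric spacing and $q\ge2$ give
$$
\prod_{m\ne i}\frac{v+\beta_m}{|v-\beta_m|}\le\prod_{j\ge0}\left(\frac{1+\frac34 2^{-j}}{1-\frac34 2^{-j}}\right)^2\le C. \tag{8}
$$
Since $|B-\beta_m|\le B+\beta_m$ for $B>0$, it follows that $|r_l(\beta_m)|\le Cq^{-|m-l|}$ for every $m\ge0$.

The function $r_l$ vanishes at infinity. Its poles are simple and lie at $-v$, where $v=\frac32\beta_l$ or $v=\beta_m$ with $m\in\mathcal I$. The first factor of $r_l$ is at most $20$ in absolute value at $-\beta_m$ for $m\ne l$, and it has residues of absolute value $10v$ at its own two poles. By (8), every residue of $r_l$ is at most $Cv$ in absolute value. Hence $r_l$ is a combination of $|\mathcal I|+1$ functions $v/(v+B)$ with coefficients bounded by $C$.

Put $\tilde G(m)=G(m)-G(m_1)\beta_{m_1}/(\beta_{m_1}+\beta_m)$. Then
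$$
|\tilde G(m)|\le2\Gamma q^{-\operatorname{dist}(m,[2h,m_1])}.
$$
The function
$$
G(m_1)\frac{\beta_{m_1}}{\beta_{m_1}+B}+\sum_{l\in\mathcal I}\tilde G(l)r_l(B)
$$
has the required form, and it equals $G(m)$ at $B=\beta_m$ for $m\in\mathcal I$. Every $m\notin\mathcal I$ is at distance at least $h$ from $[2h,m_1]$. For such $m$, both $|\tilde G(m)|$ and each $|\tilde G(l)r_l(\beta_m)|$ are at most $C\Gamma q^{-h}$. ∎

Let $U$ be the law under which $\boldsymbol x\in\{0,\dots,q-1\}^{p-1}$ and $\tilde T,y\in\{\pm1\}$ are independent and uniform.

**Lemma 3 (Planting).** Let $G$ be a $(\Gamma,m_1)$-profile with $\Gamma\le n^{-1/4}$ and $m_1\le\log^4n$, and let $\log p\le n^{1/3}$. There is a random law $Q$, with propensity score in $[1/4,3/4]$, such that:

(a) $\mathrm{TV}(\mathbb E\,Q^{\otimes n},U^{\otimes n})\le1/n$;

(b) with probability at least $1-1/n$, simultaneously for all $D$,
$$
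|\theta_Q(D)-G(|D|)|\le C(m_1^4\Gamma^2+1/n).
$$

*Proof.* **Construction.** For each pair in Lemma 2, create $\lfloor9|\nu_i|/(2v_i)\rfloor$ atoms. Each such atom $e$ has weight $w_e=v_i/3$ and label $\chi_e=-\operatorname{sgn}\nu_i$. Set $w=\sum_ew_e$ and $\bar w=\sum_e\chi_ew_e$. Then
$$
|\bar w|\le w\le Cm_1^2\Gamma\le1,\qquad \sum_ew_e^2\le n^{-3}/2 .
$$
Give the atoms independent uniform locations $\boldsymbol x_e$ and independent uniform signs $\sigma_e$. Define $(1+2w)Q$ as the sum of the following measures.

- A background of mass one, under which $\boldsymbol x$ and $\tilde T$ are independent and uniform, and $y\in\{\pm1\}$ has conditional mean $-\bar w\tilde T$.
- For each atom, mass $w_e$ at $(\boldsymbol x,\tilde T,y)=(\boldsymbol x_e,\sigma_e,\chi_e\sigma_e)$.
- For each atom, a further mass $w_e$ at $\boldsymbol x=\boldsymbol x_e$, with $(\tilde T,y)$ uniform.

The background has treatment probability $1/2$, and each atom has $1/4$ or $3/4$. This gives overlap.

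**Part (a).** The choice of $\bar w$ makes $\mathbb EQ=U$. Sample from $Q$ by first choosing the background or an atom. If the location and sign of an atom were redrawn at each use, the sample would have law $U^{\otimes n}$. The two procedures can be coupled to agree unless some atom is used twice. That event has probability at most $\frac{n^2}2\sum_e(2w_e)^2\le1/n$.

**Part (b): an expansion.** Fix $D$ and write $\beta=\beta_{|D|}$. A *cell* $\mathsf c$ is a value of $\boldsymbol x_D$. Let $O_e(D)$ be the sum of the weights of the other atoms in the cell of $e$. We use the identity
$$
\theta_Q(D)=\mathbb E_Q\big[\tilde Ty/Q(\tilde T\mid\boldsymbol x_D)\big].
$$
The background contributes
$$
-\frac{\bar w\beta}{2}\sum_{\mathsf c}\sum_{\sigma=\pm1}\frac1{Q(\sigma\mid\mathsf c)}=-2\bar w+O(w^2)
$$
to $(1+2w)\theta_Q(D)$, because $|Q(\sigma\mid\mathsf c)-\frac12|\le\beta^{-1}\sum_{e\in\mathsf c}w_e$. The uniform part of an atom contributes zero. Its other part contributes $\chi_ew_e/Q(\sigma_e\mid\mathsf c)$.

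If $e$ were alone in its cell, we would have
$$
\frac1{Q(\sigma_e\mid\mathsf c)}=\frac{2(\beta+2w_e)}{\beta+3w_e}=2-\frac23\cdot\frac{3w_e}{3w_e+\beta}.
$$
The other atoms change this value by at most $C\min\{1,O_e(D)/(\beta+w_e)\}$, since all treatment probabilities lie in $[1/4,3/4]$. When we sum over atoms, the terms $2\bar w$ cancel. The remaining main term is the sum in Lemma 2, up to a rounding error of $Cm_1n^{-3}$. After division by $1+2w$,
$$
|\theta_Q(D)-G(|D|)|\le C(m_1^4\Gamma^2+1/n)+C\sum_e\min\Big\{w_e,\frac{w_eO_e(D)}{\beta+w_e}\Big\}. \tag{9}
$$

**Sets of size at most $m_*=m_1+h$.** Since $\mathbb EO_e(D)\le w\beta$, the last sum in (9) has expectation at most $w^2$.

The contribution of a cell to $(1+2w)\theta_Q(D)$ is its mass times the difference of the two arm means. As a function of the four masses of $(\tilde T,y)$, this has bounded partial derivatives on the convex cone where each arm carries at least a quarter of the mass. Changing $(\boldsymbol x_e,\sigma_e)$ therefore changes $\theta_Q(D)$ by at most $Cw_e$. McDiarmid's inequality gives
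$$
\mathbb P\big[|\theta_Q(D)-\mathbb E\theta_Q(D)|>1/n\big]\le2e^{-cn}.
$$
There are at most $p^{m_*}=e^{o(n)}$ such sets, so a union bound handles all of them.

**Larger sets.** Choose $D'\subset D$ with $|D'|=m_*$. Since $O_e(D)\le O_e(D')$, the last sum in (9) is at most
$$
\Xi(D')=\sum_e\min\{w_e,O_e(D')\}.
$$
Each weight is at least $\beta_{m_*}/3$, so there are at most $3w/\beta_{m_*}$ atoms. Hence $\mathbb E\,\Xi(D')\le3w^2$.

At most one atom in a cell has $O_e<w_e$. Inserting an atom $e'$ into a cell thus raises $\Xi(D')$ by at most $2w_{e'}$, and moving it changes $\Xi(D')$ by at most $2w_{e'}$. McDiarmid's inequality and the same union bound give $\Xi(D')\le3w^2+1/n$ for all $D'$, outside an event of exponentially small probability. Together with (9), this proves (b). ∎

### B.2 Covariates whose effect fades at a prescribed pace

Define
$$
\Phi(\zeta)=(1-\zeta)^4\exp\Big(-\frac\zeta{1-\zeta}\Big),\qquad|\zeta|<1.
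$$

**Lemma 4 (Fading effect).** There is a constant $c_1\in(0,1]$ with the following property. Assume (4), let $(\log n)^{-3}\le R\le1/2$, and put
$$
\Gamma=c_1(s-1)\sqrt{R\log p/n}.
$$
There is a law $V_0$ under which $T$ is a fair coin independent of $(\boldsymbol x,y)$. There are also laws $V_J$, indexed by a random set $J$ of $s-1$ coordinates and having propensity score in $[1/4,3/4]$, such that:

(a) $\mathrm{TV}(\mathbb E_JV_J^{\otimes n},V_0^{\otimes n})\le1/10$;

(b) for every $D\supseteq J$,
$$
\theta_{V_J}(D)=\Gamma\big\{1-\Phi\big((1-R)^{|D|}\big)\big\}+O(\Gamma^3/R^3).
$$

Under these laws, $y$ and all covariates take values in $\{0,1\}$.

*Proof.* **Construction.** On the unit disc, $\operatorname{Re}\{\zeta/(1-\zeta)\}\ge-1/2$, and
$$
\Phi''(\zeta)=\{12(1-\zeta)^2+6(1-\zeta)+1\}e^{-\zeta/(1-\zeta)}.
$$
So $\Phi''$ is bounded, and Cauchy's estimate shows that the $i$th Taylor coefficient of $\Phi$ is $O(i^{-2})$.

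Let $\omega_i=1/\{i(i+1)\}$ for $i\ge1$, and let $\Omega(\zeta)=\sum_i\omega_i\zeta^i$. A convolution of two $O(i^{-2})$ sequences is $O(i^{-2})$, and $\Phi(0)=1$. Consequently
$$
\{1-\Phi(\zeta)\}\{1+\Omega(\zeta)\}=\sum_{i\ge1}a_i\omega_i\zeta^i\qquad\text{with }\sup_i|a_i|\le C. \tag{10}
$$

Draw $y\in\{0,1\}$ uniformly, and independently draw a latent index $I$ with $\mathbb P[I=i]=\omega_i$. Given $(y,I)$, let the covariates be independent Bernoulli variables with mean $yR_I$, where $R_i=1-(1-R)^i\ge R$. Set
$$
g_j=y\,a_I\,(1-x_j/R_I).
$$
Given $(y,I)$, the $g_j$ are independent and centered. Also $|g_j|\le C/R$ and $\mathbb Eg_j^2\le C/R$.

Under $V_0$, let $\tilde T$ be an independent uniform sign. Under $V_J$, let
$$
\mathbb E[\tilde T\mid\boldsymbol x,y,I]=\rho\sum_{j\in J}g_j,\qquad\rho=\frac\Gamma{s-1}.
$$
This mean is $O(\Gamma/R)=o(1)$, so overlap holds. To draw $J$, take $s-1$ disjoint blocks of at least $p/(2s)$ coordinates each, and choose one coordinate uniformly from each block.

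**Part (a).** Revealing $I$ can only increase total variation. With $I$ revealed, the likelihood ratio of one observation is $1+\rho\tilde T\sum_{j\in J}g_j$. Let $J'$ be an independent copy of $J$. The $\chi^2$ divergence of the mixture from $V_0^{\otimes n}$ satisfies
$$
\begin{aligned}
1+\chi^2&=\mathbb E_{J,J'}\big(1+\rho^2|J\cap J'|\,\mathbb Eg_j^2\big)^n
\le\mathbb E_{J,J'}\,p^{Cc_1^2|J\cap J'|}\\
&\le\exp\big\{2s^2p^{-1}(p^{Cc_1^2}-1)\big\}.
\end{aligned}
$$
Since $s^2/p\le p^{-1/3}$, the exponent tends to zero with $c_1$, uniformly in $p$. A small $c_1$ gives (a).

**Part (b).** Put $\zeta=(1-R)^{|D|}$. Then $\mathbb P[\boldsymbol x_D=0\mid y=1,I=i]=\zeta^i$, whereas $\boldsymbol x_D=0$ whenever $y=0$. Hence
$$
y_D:=\mathbb E[y\mid\boldsymbol x_D]=1-\frac{\mathbf 1\{\boldsymbol x_D=0\}}{1+\Omega(\zeta)}.
$$
For $j\in D$, the centering of $g_j$ and (10) give
$$
\mathbb E[g_j(y-y_D)]=\frac{\mathbb E[g_j\mathbf 1\{\boldsymbol x_D=0\}]}{1+\Omega(\zeta)}
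=\frac{\sum_ia_i\omega_i\zeta^i}{2\{1+\Omega(\zeta)\}}=\frac{1-\Phi(\zeta)}2.
$$
Thus $2\,\mathbb E\operatorname{Cov}(\tilde T,y\mid\boldsymbol x_D)=\Gamma\{1-\Phi(\zeta)\}$. Finally,
$$
\theta_{V_J}(D)=\mathbb E\left[\frac{2\operatorname{Cov}(\tilde T,y\mid\boldsymbol x_D)}{1-\mathbb E[\tilde T\mid\boldsymbol x_D]^2}\right].
$$
The conditional covariance and the conditional mean are both uniformly $O(\Gamma/R)$. Replacing the denominator by one therefore costs $O(\Gamma^3/R^3)$. ∎

### B.3 Proof of Theorem 2

For a large constant $C_1$, set
$$
d=\lceil\log(C_1/\varepsilon)\rceil\ge2,\qquad R=\frac1{2hd},\qquad m_1=2hd^2,\qquad\zeta_m=(1-R)^m.
$$
Take $\Gamma$ from Lemma 4 and put $\Delta=\Gamma/8$. Since $h\asymp\log_q n$ and $d\asymp\log(1/\varepsilon)$, this $\Delta$ satisfies the stated bounds. Moreover $R^{-1}=O(\log^2n)$, $m_1=O(\log^3n)$ and
$$
cn^{-1/2}/\log n\le\Gamma\le n^{-1/3}\log n.
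$$

Apply Lemma 3 to the profile
$$
G(m)=\begin{cases}0,&m\le2h,\\ \Gamma\,\Phi(\zeta_m),&2h<m<m_1,\\ \Gamma,&m\ge m_1.\end{cases}
$$
For $1\le m\le2h$ we have $1-\zeta_m\le1/d$, so $\Phi(\zeta_m)\le e^{1-d}$. For $m\ge m_1$ we have $\zeta_m\le e^{-d}$, so $|1-\Phi(\zeta_m)|\le Ce^{-d}$. Therefore
$$
|G(m)-\Gamma\Phi(\zeta_m)|\le C\Gamma e^{-d}\qquad\text{for all }m\ge1. \tag{11}
$$

Let $x_1\in\{0,1\}$ be a fair coin. Under the null law $P_0$, the other variables have law $V_0$ when $x_1=0$ and law $U$ when $x_1=1$. Treatment is independent of everything else, so $\mu=0$ and $b_s=0$.

Under the alternative $P_{J,Q}$, use $V_J$ and $Q$ instead, with $J$ and $Q$ independent. Suppose $Q$ satisfies Lemma 3(b), and let $S=\{1\}\cup J$. For $D\supseteq S$, the adjusted effect is the average of the adjusted effects in the two strata. The terms involving $\Phi$ cancel by (11), leaving
$$
\Big|\theta(D)-\frac\Gamma2\Big|\le C\Big(\Gamma e^{-d}+m_1^4\Gamma^2+\frac1n+\frac{\Gamma^3}{R^3}\Big)\le\frac{\varepsilon\Gamma}{16}.
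$$
The last inequality holds for large $C_1$ and $n$, because $\varepsilon\ge n^{-1/4}$. It applies in particular to $D=[p]$. Hence $\mu\ge2\Delta$ and $b_s\le b(S)\le\varepsilon\Delta$.

Conditionally on the values of $x_1$, the samples from the two strata are independent and have size at most $n$. By Lemmas 3(a) and 4(a),
$$
\mathrm{TV}\big(\mathbb E\,P_{J,Q}^{\otimes n},P_0^{\otimes n}\big)\le1/10+1/n.
$$
Conditioning $Q$ on the event in Lemma 3(b) adds at most $1/n$. If $P_0[|\tilde\mu|\ge\Delta]\ge1/3$, we are done. Otherwise the conditioned mixture gives the event $\{|\tilde\mu|<\Delta\}$ probability at least $2/3-1/10-2/n>1/3$. Some alternative does so as well, and on that event its error exceeds $\Delta$. ∎

### B.4 Proof of Theorem 3

Under (4), $\log_q n\ge32$, so $k=\lfloor\frac13\log_q n\rfloor\ge\frac14\log_q n\ge4s$. Both upper bounds follow from Corollary 1(a).

A lower bound of $c/\sqrt n$ follows from the usual two-point argument in a randomized experiment with constant covariates and Bernoulli outcomes, where $b_s=0$.

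For (i), apply Theorem 2 with $\varepsilon=1/(6\kappa)$. The supremum is at least $\Delta/3-\kappa\varepsilon\Delta=\Delta/6$.

For (ii), apply it with $\varepsilon=1/(2+\Lambda)$. This is allowed because $\Lambda\le n^{1/6}\log n$, and it gives $\varepsilon\Delta\le n^{-1/2}$. The risk is then at least $\Delta/3$. ∎

## Appendix C: Proofs of Corollary 1 and Proposition 1

We use a standard least squares bound.

**Lemma 5.** Suppose each regression is fitted by least squares over a class of functions with the permitted range. Suppose each class has a $1/n$-net in the supremum norm of cardinality at most $e^V$. If each class indexed by $D\supseteq S$ contains a function within $L_2$ distance $a$ of its target, then
$$
\mathbb E\delta^2(S)\le C\{a^2+(V+k\log p)/n\}.
$$

*Proof.* Let $X_g$ be the excess squared loss of $g$ over the target $g^*$, multiplied by $\mathbf 1\{T=t\}$ for an outcome regression. It is bounded and satisfies
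$$
\mathbb EX_g^2\le16\,\mathbb EX_g,\qquad\alpha\|g-g^*\|_2^2\le\mathbb EX_g\le\|g-g^*\|_2^2 .
$$
Apply Bernstein's inequality on the net. With probability at least $1-2e^{-\xi}$, the sample mean of every $X_g$ is within $\frac12\mathbb EX_g+C(V+\xi+1)/n$ of its expectation. The minimizer therefore has $\mathbb EX_{\hat g}\le3a^2+C(V+\xi+1)/n$. Take a union bound over at most $3(p+1)^k$ fits and integrate the tail. ∎

For networks, take $N=\lceil n^{1/(4\gamma^*+2)}\rceil$, constant depth, width $CN$, weights bounded by $n^C$, and truncated output. With $O(k)$ bounded inputs, such a network is $n^{O(1)}$-Lipschitz in its weights. Hence $V\le C(N^2+Nk)\log n$.

*Proof of Corollary 1.* By Theorem 1 and Lemma 5, it suffices to show $a^2+V/n\le Cn^{-1/2}$.

In (a), use all functions on the at most $q^k\le n^{1/3}$ cells. Then $a=0$ and $V\le Cn^{1/3}\log n$.

In (b), use one network in each cell, with $q$ the number of levels. Lemma 1 gives $a^2+V/n\le Cq^kn^{-2\gamma^*/(2\gamma^*+1)}\log n$. This is $O(n^{-1/2})$ for small $c$, since $\gamma^*>1/2$.

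In (c), there are $d\le2k$ inputs. By Cauchy's estimate, the Taylor remainder after total degree $m$ is at most
$$
C^{1+k}\varrho^{-m/2}(1-\varrho^{-1/2})^{-d}.
$$
This is at most $1/n$ for $m=\lceil C'\log n\rceil$, with $C'$ independent of $c\le1$. The number of monomials is $\binom{m+d}{d}\le n^{1/3}$ for small $c$. Truncated polynomials with coefficients bounded by $C^{1+k}$ thus give $a\le1/n$ and $V\le Cn^{1/3}\log n$. ∎

*Proof of Proposition 1.* Condition on $\boldsymbol W$, and omit the terms in $1/p$ below if $r=0$. We have $\mathbb E\|\boldsymbol z-\boldsymbol H\boldsymbol f\|^2\le C/p$. With $\boldsymbol H^+$ the left inverse of $\boldsymbol H$, the vector
$$
(\boldsymbol H^+\boldsymbol z,\ \boldsymbol x_S-\boldsymbol B_S\boldsymbol H^+\boldsymbol z)
$$
has mean squared distance at most $C/p$ from $(\boldsymbol f,\boldsymbol u_S)$. Clip it to the domain of $\mathcal H$ with one ReLU layer and apply Lemma 1. For every $D\supseteq S$, the network class then approximates $\pi^*,\mu_0^*,\mu_1^*$ with squared error at most $a^2=C(N^{-4\gamma^*}+1/p)$.

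The function $\pi_D$ is the $L_2$ projection of $\pi^*$ onto functions of $(\boldsymbol z,\boldsymbol x_D)$. Likewise $\mu_{t,D}$ is the projection of $\mu_t^*$ with weight $\mathbf 1\{T=t\}$. By overlap, these projections lie within $Ca$ of the true functions and of the network class.

Let $\delta_*^2$ be the largest squared distance from a fit with $D\supseteq S$ to the corresponding true function. Lemma 5 gives $\mathbb E\delta_*^2=o(n^{-1/2})$. Identity (6) also holds with $\mu,\pi^*,\mu_t^*$ in place of $\theta(D),\pi_D,\mu_{t,D}$. Bernstein's inequality then gives
$$
\max_{D\supseteq S,\ |D|\le k}\big|\hat\theta(D)-\mathbb E_n\psi(\pi^*,\mu_0^*,\mu_1^*)\big|
=O_P\Big(\delta_*^2+\frac{k\log p}n\Big)=o_P(n^{-1/2}).
$$
Since $|S|\le s_0$, no set has a smaller penalty than $S$. The two choices in Step 3 of Appendix A therefore place (3) between the smallest and largest of these $\hat\theta(D)$. Averaging over the rotations completes the proof. ∎

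## Appendix D: Proof of Proposition 2

Code $x_2,\dots,x_p$ as independent uniform signs. Choose disjoint blocks $B_1,B_2\subseteq\{4,\dots,p\}$, each of size at least $3\log_2n$. For independent uniformly random sign-valued functions $F_1,F_2$, set
$$
a_1=x_2F_1(\boldsymbol x_{B_1}),\qquad a_2=x_3F_2(\boldsymbol x_{B_2}),\qquad x_1=\mathbf 1\{a_1=a_2=1\}.
$$
Let $\pi^*=1/2+a_1/4$, and let both potential outcomes be signs with conditional mean $a_2/2$. For every $F_1,F_2$, the variables $a_1,a_2$ are independent and uniform. Hence $\theta(\emptyset)=\mu=0$.

Define a second law with the same distribution of $(x_1,T,y)$, but with this triple independent of $x_2,\dots,x_p$. Under it, $\mu=\theta(\{1\})$. The contrast is zero when $x_1=1$. When $x_1=0$, the treated and control means are $-3/10$ and $-1/14$. Thus
$$
\mu=\frac34\Big(-\frac3{10}+\frac1{14}\Big)=-\frac6{35}.
$$
The two experiments can be coupled to agree unless two observations share a value of $\boldsymbol x_{B_1}$ or of $\boldsymbol x_{B_2}$. This has probability at most $1/n$. The two-point testing bound proves the claim. ∎
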